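# A Universally Optimal Projection Index for Blind Estimation of the Linear Discriminant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit can estimate the linear discriminant without class labels, but the best choice among the usual projection indices depends on the unknown distribution. We show that, when the dimension is proportional to the sample size, a single index is optimal for all distributions at once. It is built from the probability that Gaussian noise leaves the ranks of the projected points unchanged. The result covers two-group normal mixtures and, more generally, one non-normal direction hidden in normal noise with unknown covariance. For all but countably many dimension ratios, the maximizer of the index is asymptotically exactly as accurate as the best affine equivariant estimator that knows the distribution along the hidden direction. The same maximization estimates this accuracy consistently and yields a test of normality with the optimal error exponent. We also obtain the exact efficiency of the method relative to linear discriminant analysis.

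## 1 Introduction

Linear discriminant analysis (LDA) uses class labels to find the direction that best separates two groups. Peña and Prieto (2001) and Loperfido (2013) showed that the direction can also be found *blindly*, without labels, by projection pursuit with kurtosis or skewness. Radojičić, Nordhausen and Virta (2021) measured the cost of doing so for a fixed dimension $p$. They found that the best combination of the two cumulants depends, even discontinuously, on the unknown parameters, and they therefore recommended a compromise.

Their work leads to two questions. Is there one index that is best for all parameter values? And does projection pursuit, which judges a direction only by the points projected onto it, lose anything against other blind methods?

For fixed $p$, the natural candidate is entropy (Huber, 1985; Jones and Sibson, 1987), and adaptive efficient estimators are known in independent component analysis (Chen and Bickel, 2006). The problem is different when $p$ is proportional to the sample size $n$. Even normal data then have clearly non-normal projections (Bickel, Kur and Nadler, 2018; Montanari and Zhou, 2022; Huang, Sellke and Sun, 2026). A good index must distinguish real structure from structure created by the search, without knowing the shape of either.

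We answer both questions in this regime. Our index favors projections whose ordering is easily destroyed by noise. The main result, Theorem 2, shows that no affine equivariant estimator improves on its maximizer, even one that is told the distribution along the hidden direction. In particular, it finds an informative direction whenever any such estimator can.

Three lines of earlier work come closest.

1. Davis, Díaz and Wang (2021) obtained the optimal clustering error exponent for balanced mixtures with unknown covariance when $n\gg p\log n$ and the separation diverges. Bui (2026) obtained sharp estimation rates for mixtures with unknown common covariance. Neither gives the limiting accuracy at a fixed ratio $p/n$ and fixed separation.
2. Mukherjee, Mukherjee and Ghoshdastidar (2023) gave error bounds for a Wasserstein index in proportional dimension, without matching lower bounds.
3. Reimann and Van den Broeck (1996) and Van den Broeck and Reimann (1996) used the non-rigorous replica method to predict the optimal accuracy and a criterion attaining it. They assume that both the covariance and the hidden distribution are known, and their criterion is computed from the latter.

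Our proofs use the formula of Barbier et al. (2019) for generalized linear models, Bolthausen's (2014) iterative construction with the state evolution of Bayati and Montanari (2011), and Gordon's (1985) inequality in the exponential form of Stojnic (2013). Boursier (2026) proves related exponential bounds for spin glasses. The main new ingredients are the index itself and a transport argument showing that all its near-maximizers are close to one another.

Section 2 introduces the model and the benchmarks. Section 3 defines the index, states its optimality and compares it with LDA. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2 Estimation of the linear discriminant

Let $x_1,\dots,x_n$ be independent copies of
$$
x=\mu+A(\xi,g_2,\dots,g_p)^\top, \tag{1}
$$
where $\xi\sim P$ and $g_2,\dots,g_p\sim\mathcal N(0,1)$ are independent. The vector $\mu$ and the invertible matrix $A$ are unknown and may depend arbitrarily on $n$.

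Call a law *standardized* if it has mean zero and variance one. We assume that $P$ belongs to the class $\mathcal P$ of standardized laws that have a finite absolute moment of some order above two and a finite Kullback–Leibler divergence $D(P)$ from $\mathcal N(0,1)$. The target is the direction of $\theta=A^{-\top}e_1$. Throughout,
$$
p/n\to\rho\in(0,1),\qquad \delta:=1-\rho .
$$

The principal example is the mixture
$$
x\sim\alpha_1\mathcal N_p(\mu_1,\Sigma)+\alpha_2\mathcal N_p(\mu_2,\Sigma), \tag{2}
$$
with fixed $\beta:=\alpha_1\alpha_2>0$ and $\tau:=(\mu_2-\mu_1)^\top\Sigma^{-1}(\mu_2-\mu_1)>0$. It has the form (1), with $\theta$ proportional to the linear discriminant $\Sigma^{-1}(\mu_2-\mu_1)$; see Radojičić et al. (2021, Lemma B.1).

We measure the accuracy of a direction $u$ on a new observation by
$$
R^2(u):=\operatorname{Corr}(u^\top x,\theta^\top x)^2,\qquad 
\operatorname{SNR}(u):=\frac{R^2(u)}{1-R^2(u)} .
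$$
If $\operatorname{SNR}(u)=s$, then $u^\top x$ is distributed as an affine function of
$$
Y_s:=\sqrt s\,\xi+Z,\qquad Z\sim\mathcal N(0,1)\text{ independent of }\xi .
$$
Under (2), the squared Mahalanobis distance between the projected groups is then $\tau s/(1+\beta\tau+s)$. Thus SNR determines the best misclassification rate attainable along $u$.

### 2.1 Unblind estimation

The accuracy of LDA in this regime is classical; see Raudys and Young (2004).

**Lemma 1.** *Under (2), the LDA direction $w_n$ satisfies $\operatorname{SNR}(w_n)\to_p s_U:=\beta\tau\delta/\rho$.*

### 2.2 Blind estimation

Let $y(u)\in\mathbb R^n$ be the vector of projections $u^\top x_i$, standardized so that $\sum_i y_i=0$ and $\sum_i y_i^2=n$. A blind estimator $u_n$ is *affine equivariant* if $y(u_n)$ is unchanged, up to sign, by invertible affine transformations of the data. This is the class studied by Radojičić et al. (2025). It includes maximum likelihood and projection pursuit with any index that depends only on $y(u)$. We always break ties measurably and equivariantly.

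The cumulant indices fail in proportional dimension, because their maximizers isolate single observations. A related failure of minimum kurtosis is described by Grozavescu and Girolami (2026).

**Lemma 2.** *Let $\gamma_n(u)$ and $\kappa_n(u)$ be the skewness and kurtosis of $y(u)$, and fix $w\in[0,1]$. Under (1), a maximizer $u_n$ of $w\gamma_n^2+(1-w)(\kappa_n-3)^2$ satisfies $\operatorname{SNR}(u_n)\to_p0$.*

To describe what is possible, let $I(s)$ be the mutual information between $\xi$ and $Y_s$, and put
$$
\Phi(s):=\frac\delta2\log\Big(1+\frac s\delta\Big)-I(s),\qquad f:=\sup_{s\ge0}\Phi(s). \tag{3}
$$
Since $I(s)\ge\frac12\log s-D(P)$, we have $\Phi(s)\to-\infty$, so the supremum is attained. We call $\rho$ *regular* for $P$ if the maximizer is unique, and then denote it by $s_*$.

The derivative $\partial\Phi/\partial\delta$ is strictly increasing in $s$, so every selection of maximizers is monotone in $\delta$. Hence all but countably many $\rho$ are regular. The following bound is our benchmark.

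**Theorem 1.** *Let $P\in\mathcal P$ and let $\rho$ be regular. Every affine equivariant blind estimator $u_n$, even one that depends on $P$, satisfies*
$$
\operatorname{SNR}(u_n)\le s_*+o_p(1).
$$

## 3 Projection pursuit based on rank fragility

### 3.1 Theoretical properties

For $z\in\mathbb R^n$ with ordered entries $z_{(1)}\le\dots\le z_{(n)}$, and independent standard normal $g_i$, let
$$
Q(z):=\mathbb P\big(z_{(1)}+g_1<z_{(2)}+g_2<\dots<z_{(n)}+g_n\big).
$$
This probability is small when the points are crowded together. Thus $n^{-1}\log\{n!\,Q(cy)\}$ acts as an entropy of $y$ at resolution $1/c$. Set $\delta_n:=(n-p-1)/n$ and, for $c\ge0$,
$$
m_n(c):=\frac{2c}{c+\sqrt{c^2+4\delta_n}},\qquad
\lambda_n(c):=\frac{\delta_n}2\big[m_n(c)-\log\{1-m_n(c)\}\big],
$$
$$
J_c(y):=\lambda_n(c)-\frac1n\log\{n!\,Q(cy)\}.
$$
The term $\lambda_n(c)$ accounts for how far a search over $p$ variables can lower the entropy in normal data. Given a small penalty $a_n>0$, the *rank fragility index* is
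$$
\iota_n(u):=\max_{c\ge0}\big[J_c\{y(u)\}-a_nc\big]. \tag{4}
$$
Let $(\hat u_n,\hat c_n)$ jointly maximize the expression in brackets, and define
$$
\hat s_n:=\tfrac12\hat c_n\Big(\hat c_n+\sqrt{\hat c_n^2+4\delta_n}\Big).
$$

**Theorem 2.** *There is a positive sequence $a_n^\circ\to0$, depending on neither $P$ nor $\rho$, with the following property. If $a_n\to0$ and $a_n\ge a_n^\circ$, then for every $P\in\mathcal P$ and every regular $\rho$:*

1) $\operatorname{SNR}(\hat u_n)\to_p s_*$.

2) $\hat s_n\to_p s_*$.

By Theorem 1, part 1) cannot be improved for any $P$. Neither ignorance of $P$ nor the restriction to projection pursuit costs anything asymptotically. Part 2) shows that the accuracy of the direction can be estimated without labels or validation data.

The maximal value $T_n:=\iota_n(\hat u_n)$ measures the significance of the projection.

**Theorem 3.** *Let $a_n$ be as in Theorem 2.*

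1) *For multivariate normal data and every $t>0$, $\ \mathbb P(T_n\ge t)\le e^{-nt+o(n)}$.*

2) *Under (1), with $P\in\mathcal P$ and $\rho$ regular, $T_n\to_p f$.*

3) *Any affine invariant test of normality whose power against this alternative tends to one has size at least $e^{-nf-o(n)}$.*

When $f>0$, rejecting for large $T_n$ therefore attains the optimal error exponent. Part 1) restricts the possible projections of normal data in the manner of the Kullback–Leibler–Wasserstein bound of Montanari and Zhou (2022). Their bound contains an unspecified constant, whereas Theorem 2 requires the exact one.

### 3.2 Asymptotic comparisons

Under (2), the efficiency of $\hat u_n$ relative to LDA is $\mathrm{Eff}:=s_*/s_U$. For a univariate normal mixture with the same proportions and squared Mahalanobis distance $t$, let $\beta\nu(t)$ be the expected conditional variance of the 0–1 label given the observation.

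**Theorem 4.** *Under (2), the following hold for any maximizer $s_*$ of $\Phi$.*

1) *With $\tau_*:=\tau s_*/(1+\beta\tau+s_*)$,*
$$
\mathrm{Eff}=1-\frac{(1+\beta\tau)(\delta+s_*)}{\delta(1+\beta\tau+s_*)}\,\nu(\tau_*).
$$

2) *If $\delta\beta\tau^2<4\rho$, then $\mathrm{Eff}=0$.*

3) *For every $\alpha_1$ and $\rho$, $\ \mathrm{Eff}\to1$ exponentially fast as $\tau\to\infty$.*

4) *For every $\alpha_1$ and $\tau$, $\ \mathrm{Eff}\to1-(1+\beta\tau)\nu(\tau)$ as $\rho\to0$.*

The limit in 4) is the fixed-dimensional efficiency of the mixture maximum likelihood estimator of the direction; compare O'Neill (1978). Radojičić et al. (2021) found that their combined index reaches full efficiency as $\tau\to\infty$ only for $|\alpha_1-1/2|<1/\sqrt{12}$. Parts 3) and 4) show that blind estimation itself has no such cut-off.

## 4 Discussion

One projection index attains the best equivariant accuracy over a nonparametric class of distributions. For well-separated groups, it loses almost nothing against LDA, whatever the group proportions and however close $\rho$ is to one.

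The results have two practical limitations. First, they concern the global maximizer. Evaluating $Q$ takes $n$ successive one-dimensional integrations, but maximizing over directions is presumably hard: Davis et al. (2021) conjecture that efficient blind methods need $n$ of order $p^2$ for balanced mixtures. Second, $a_n^\circ$ comes from a diagonal argument and is not explicit. Since every slower sequence also works, a sufficiently small constant penalty is optimal within any prescribed tolerance for a given $P$ and $\rho$. We have not studied finite-sample performance.

A natural next step is to treat several hidden directions. The index has an obvious analogue for projections of higher dimension, but the Gaussian comparison in Lemma A.2 is specific to one direction.

## Appendix A. Proofs of technical results

Let $H\subset\mathbb R^n$ be the orthogonal complement of the constant vectors, and put
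$$
\mathbb S:=\{y\in H:\|y\|^2=n\},\qquad v:=y(\theta),\qquad N:=n-p-1 .
$$
Let $V$ be the column space of the centered data matrix. The vectors $y(u)$ form the set $V\cap\mathbb S$. Two samples have the same $V$ exactly when they differ by an invertible affine map, so equivariance means that $\pm y(u_n)$ is a function of $V$.

Given $v$, the space $V$ is uniform among the $p$-dimensional subspaces of $H$ containing $v$. This is the planted vector model; see Mao and Wein (2021). Let $G$ be an $N\times n$ standard normal matrix independent of $v$, and define
$$
\Gamma^b:=G\big\{I_n-(1-\sqrt{1-b})\,vv^\top/n\big\}\quad(0<b\le1),\qquad \Gamma:=\Gamma^1 .
$$
We may take $V=H\cap\ker\Gamma$. The $N$th singular value of $\Gamma$ restricted to $H$ is $\{1-\sqrt\delta+o_p(1)\}\sqrt n$. Hence, with probability tending to one,
$$
\operatorname{dist}(z,V)\le L\|\Gamma z\|/\sqrt n\qquad\text{for all }z\in H. \tag{A.1}
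$$
Here and below $L$ is a constant that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The Wasserstein distance $W_2$ uses the Euclidean or Frobenius norm.

We write $D(X)$ for the Kullback–Leibler divergence of the law of $X$ from a reference law $\mathbb P_0$. The reference is standard normal for matrices and uniform for subspaces and points of spheres. We use the standard inequalities
$$
\mathbb E\Psi(X)\le D(X)+\log\mathbb E_0e^{\Psi},\qquad
D(X)\ge\mathbb P(X\in E)\log\frac1{\mathbb P_0(E)}-\log2. \tag{A.2}
$$

For $s>0$, Guo et al. (2011) give
$$
2I'(s)=\mathbb E\operatorname{Var}(\xi\mid Y_s),\qquad 2I''(s)=-\mathbb E\{\operatorname{Var}(\xi\mid Y_s)^2\}. \tag{A.3}
$$
On standardized laws, $I(s)$ is $W_2$-continuous in $P$, locally uniformly in $s$. Indeed, both $I(s)$ and $\frac12\log(1+s)-I(s)$ are divergences and hence lower semicontinuous, and $0\le I'\le1/2$. Finally, set
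$$
m(s):=\frac s{\delta+s},\qquad c(s):=\sqrt{s\,m(s)},\qquad K(x):=-\frac{x+\log(1-x)}2,
$$
and write $m_*:=m(s_*)$ and $c_*:=c(s_*)$. Note that $m_n\{c(s)\}\to m(s)$ and $s\{1-m(s)\}=\delta m(s)$.

**Lemma A.1.** *Suppose that $\pm y(u_n)$ is a function of $V$, of $\xi_1,\dots,\xi_n$ and, under (2), of the labels. With $r_n:=y(u_n)^\top v/n$,*
$$
R^2(u_n)=\frac{\delta r_n^2}{1-\rho r_n^2}+o_p(1).
$$
*In particular, $r_n^2\to_p m(s)$ implies $\operatorname{SNR}(u_n)\to_p s$.*

*Proof.* We may take $\mu=0$ and $A=I_p$, and condition on the $\xi_i$ and the labels. The centered normal columns can be written as $v\zeta^\top/\sqrt n+UB$. Here $U$ is an orthonormal basis of $V\cap v^\perp$ chosen as a function of $(V,v)$. The objects $V$, $\zeta$ and $B$ are independent, $\zeta$ is standard normal, and $BB^\top$ is Wishart of dimension $p-1$ with $n-2$ degrees of freedom.

Write $y(u_n)=r_nv+\sqrt{n(1-r_n^2)}\,Ue$ with $\|e\|=1$. Scale $u_n=(u^{(1)},u^{(2)})\in\mathbb R\times\mathbb R^{p-1}$ to have projected sample variance one. Then $u^{(2)}=\sqrt{n(1-r_n^2)}\,B^{-1}e$ and $\|B^{-1}e\|^{-2}\sim\chi^2_{n-p}$. Thus $\|u^{(2)}\|^2=(1-r_n^2)/\delta+o_p(1)$. Since $\zeta^\top u^{(2)}=O_p(1)$, also $u^{(1)}=r_n+o_p(1)$. Now use $R^2(u_n)=(u^{(1)})^2/\|u_n\|^2$. ∎

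*Proof of Lemma 1.* The LDA direction is proportional to the least squares coefficient of the labels on the data. So $y(w_n)$ is proportional to the projection of the standardized label vector onto $V$. That vector has squared correlation $\beta\tau/(1+\beta\tau)+o_p(1)$ with $v$. Its part orthogonal to $v$ retains the fraction $\rho+o_p(1)$ of its squared norm under the projection. Hence $r_n^2\to_p\beta\tau/(\beta\tau+\rho)=m(s_U)$. ∎

*Proof of Lemma 2.* Let $\Pi$ be the projection onto $V\cap v^\perp$. We have $\max_i|v_i|=o_p(\sqrt n)$. Concentration of the beta distribution, polarization and a union bound then give $\max_{i,j}|\Pi_{ij}-\rho1_{\{i=j\}}|\to_p0$.

Any $y\in V\cap\mathbb S$ equals $rv+\Pi y$, with $\|\Pi y\|^2=n(1-r^2)$. At most $\varepsilon^{-2}$ of its coordinates exceed $\varepsilon\sqrt n$ in modulus. Their squares therefore sum to at most $n\rho(1-r^2)+o_p(n)$, uniformly in $y$. Letting $\varepsilon\to0$ gives
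$$
n^{-d/2}\sum_i|y_i|^d\le\{\rho(1-r^2)\}^{d/2}+o_p(1),\qquad d=3,4 .
$$
On the other hand, $y=\sqrt n\,\Pi e_1/\|\Pi e_1\|$ satisfies $n^{-d/2}\sum_iy_i^d\to_p\rho^{d/2}$. If $w<1$, the index divided by $n^2$ is uniformly $(1-w)(n^{-2}\sum y_i^4)^2+o(1)$. If $w=1$, the index divided by $n$ is $(n^{-3/2}\sum y_i^3)^2$. In both cases a maximizer has $r\to_p0$, and Lemma A.1 applies. ∎

The proof of Theorem 2 rests on four further lemmas. For an $N\times n$ matrix $B$, put
$$
F_C(B):=\max_{y\in\mathbb S,\ 0\le c\le C}\Big\{J_c(y)-\frac cn\|By\|\Big\},\qquad
M_n(C):=\max_{y\in V\cap\mathbb S,\ 0\le c\le C}J_c(y).
$$
Since $J_0=0$, we have $0\le M_n(C)\le F_C(\Gamma)$. The function $F_C$ is $C/\sqrt n$-Lipschitz in the Frobenius norm.

The rearrangement inequality and a Gaussian change of variables give
$$
n!\,Q(z)=\mathbb E\exp\Big\{\max_\sigma g^\top\sigma z-\|z\|^2/2\Big\}\ge1, \tag{A.4}
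$$
where $\sigma$ ranges over permutations. Thus $n!\,Q(z)$ is the Wills functional of the permutation orbit of $z$; see Vitale (1996) and Mourtada (2023).

The function $z\mapsto\log\mathbb E\exp(\max_\sigma g^\top\sigma z)$ is convex and lies between $0$ and $\sqrt n\|z\|+\|z\|^2/2$. It follows that, for $C\ge1$ and $\|z\|,\|\tilde z\|\le C\sqrt n$,
$$
|\log Q(z)-\log Q(\tilde z)|\le5C\sqrt n\,\|z-\tilde z\|. \tag{A.5}
$$
Direct calculation also gives
$$
\lambda_n(c)=\min_{r>0}\Big\{cr+\frac{r^2-\delta_n}2-\frac{\delta_n}2\log\frac{r^2}{\delta_n}\Big\},\qquad 0\le\lambda_n'(c)\le\min(1,1/c). \tag{A.6}
$$

**Lemma A.2.** *There is a sequence $\varepsilon_n\to0$ such that, for each $C\le4\log^2n$, some function $\tilde F$ satisfies*
$$
\mathbb Ee^{n\tilde F(G)}\le1,\qquad F_C(B)\le\tilde F(B)+\varepsilon_n(1+\|B\|/\sqrt n)\quad\text{for all }B .
$$
*Consequently, $\mathbb EF_C(B)\le D(B)/n+o(1)$ for random matrices with $\mathbb E\|B\|=O(\sqrt n)$.*

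*Proof.* Fix $y\in\mathbb S$. For $z$ in its permutation orbit and unit vectors $e\in\mathbb R^N$, consider
$$
X_{z,e}=e^\top Gz+\sqrt n\,g_0,\qquad \tilde X_{z,e}=\sqrt n\,h^\top e-g^\top z,
$$
where $g_0$, $h$ and $g$ are standard normal and independent of each other and of $G$. The covariance of $X$ minus that of $\tilde X$ is $(1-e^\top\tilde e)(n-z^\top\tilde z)$. This is nonnegative and vanishes when $z=\tilde z$. Under these conditions, Gordon's (1985) theorem states that $\min_z\max_eX$ stochastically dominates $\min_z\max_e\tilde X$. Applying the decreasing function $x\mapsto e^{-cx}$ and (A.4), we obtain
$$
\mathbb E\exp\Big(-c\min_\sigma\|G\sigma y\|\Big)\le n!\,Q(cy)\ \mathbb Ee^{-c\sqrt n\|h\|}.
$$
Write the last expectation as an integral in the variable $\log\|h\|$. At displacement $t$ from its maximizer, the exponent has fallen by at least $N(e^t-1-t)$. By (A.6) and Stirling's formula, the expectation is at most $Le^{-n\lambda_n(c)}$, with $L$ independent of $c$. Therefore
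$$
\mathbb E\exp\Big\{nJ_c(y)-c\min_\sigma\|G\sigma y\|\Big\}\le L. \tag{A.7}
$$

Round the coordinates of each $y\in\mathbb S$ down to the grid $n^{-1/4}\mathbb Z$. Up to permutation, there are at most $(n+1)^{2n^{3/4}+2}=e^{o(n)}$ outcomes. Choose a representative in $\mathbb S$ for each outcome, so that every $y$ is within $n^{1/4}$ of a permuted representative. Take also a grid of mesh $1/n$ in $[0,C]$.

Define $e^{n\tilde F}$ as $L^{-1}$ times the average of the integrands in (A.7) over the representatives and the grid. Then $\mathbb Ee^{n\tilde F(G)}\le1$, and (A.5) and (A.6) give the bound on $F_C$. The last assertion follows from (A.2). ∎

The next three lemmas use only the following condition, and they remain valid along subsequences.

> **(C)** The vector $v\in\mathbb S$ is exchangeable, and its empirical distribution converges in probability, in $W_2$, to a standardized law $P$.

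We approximate $P$ by compactly supported standardized laws $P^\circ$, and mark the corresponding quantities with a circle. Let $v^\circ$ be a fresh sample of size $n$ from $P^\circ$, arranged in the same order as $v$, with ties broken at random. Its entries are independent, and $\|v-v^\circ\|/\sqrt n\to_pW_2(P,P^\circ)$.

Put
$$
k(s):=\frac s2-\frac\delta2\log\Big(1+\frac s\delta\Big),\qquad f_b:=\sup_{s\ge0}\Big\{\frac s2-I(s)-k(s/b)\Big\}.
$$
The function $k$ is convex with $k'=m/2$. Thus $f_1=f$ and, for $b=e^{-2t}$,
$$
f_b\le\sup_s\{\Phi(s)-t\,c(s)^2\}\le f. \tag{A.8}
$$

**Lemma A.3.** *Assume (C). For $b\in(0,1]$ and $\varepsilon>0$, there are random matrices $\Gamma^\circ$ with*
$$
\limsup n^{-1}\mathbb E\|\Gamma^\circ-\Gamma^b\|_F^2\le\varepsilon^2,\qquad \limsup n^{-1}D(\Gamma^\circ)\le f_b+\varepsilon .
$$
*Consequently, $\limsup\mathbb EF_C(\Gamma^b)\le f_b$ for every fixed $C$.*

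*Proof.* The case $b=1$ follows from the others, since $\mathbb E\|\Gamma^b-\Gamma\|_F^2=(1-b)N$ and $f_b\le f$. Assume $b<1$.

We use the following case of Barbier et al. (2019, Theorem 1). Let $B$ be an $M\times n$ standard normal matrix independent of $v^\circ$, with $M/n\to a$. Given $B$ and $v^\circ$, let $O_1,\dots,O_M$ be independent Bernoulli variables with means $\pi\{(Bv^\circ)_j/\sqrt n\}$, where $\pi$ is continuous. Then the conditional entropy of $O$ satisfies
$$
-\frac1n\mathsf H(O\mid B)\to\sup_{q\in[0,1]}\inf_{s\ge0}\Big[\frac s2-I^\circ(s)-\frac{sq}2-a\,\mathbb E\,\mathsf h\{\pi_q(Z)\}\Big].
$$
Here $\mathsf h$ is the binary entropy and $\pi_q(x):=\mathbb E\pi(\sqrt q\,x+\sqrt{1-q}\,Z)$.

Take $\pi(x)=\vartheta e^{-\gamma x^2/2}$, with $\gamma=b/(1-b)$ and $\vartheta>0$ small. Let $\bar\pi=\vartheta\sqrt{1-b}$ and $a=(\delta+\vartheta)/\bar\pi$. Then $\pi_q/\bar\pi$ is the density of $\mathcal N(0,1-bq)$ relative to $\mathcal N(0,1)$, and the divergence between these two laws is $K(bq)$. Using $\log x\le x-1$ and $\pi_q\le\vartheta$,
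$$
\mathsf h(\bar\pi)-\mathbb E\,\mathsf h(\pi_q)
=\mathbb E\Big\{\pi_q\log\frac{\pi_q}{\bar\pi}+(1-\pi_q)\log\frac{1-\pi_q}{1-\bar\pi}\Big\}
\le\bar\pi\Big\{K(bq)+\frac\vartheta{1-\vartheta}\Big\}.
$$
As the reference law for $(B,O)$, take the $O_j$ to be independent Bernoulli$(\bar\pi)$ variables, independent of $B$. Then $D(B,O)=M\mathsf h(\bar\pi)-\mathsf H(O\mid B)+o(n)$. For each $q$, the choice $s=\delta b^2q/(1-bq)$ gives $\delta K(bq)-sq/2=-k(s/b)$. Hence
$$
\limsup n^{-1}D(B,O)\le f_b^\circ+O(\vartheta),
$$
where the implied constant depends only on $b$.

Let $\Gamma^\circ$ consist of the first $N$ rows of $B$ with $O_j=1$. If there are fewer than $N$ such rows, which has probability $o(1)$, use a fresh standard normal matrix instead. This operation turns the reference law into the standard normal law, so $D(\Gamma^\circ)\le D(B,O)$.

Given $(v^\circ,O)$, the selected rows are independent centered normal vectors with covariance $(I_n+\gamma v^\circ v^{\circ\top}/n)^{-1}$. Outside the exceptional event we may therefore realize
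$$
\Gamma^\circ=G(I_n+\gamma v^\circ v^{\circ\top}/n)^{-1/2},\qquad\text{while}\qquad\Gamma^b=G(I_n+\gamma vv^\top/n)^{-1/2}.
$$
On that event take $\Gamma^\circ=G$. It follows that $\limsup n^{-1}\mathbb E\|\Gamma^\circ-\Gamma^b\|_F^2\le\gamma^2W_2^2(P,P^\circ)$.

Since $s/2-k(s/b)\to-\infty$, we have $f_b^\circ\to f_b$ as $P^\circ\to P$. Choosing $P^\circ$ close to $P$ and $\vartheta$ small proves the first claim. The second follows from Lemma A.2 and the Lipschitz property of $F_C$. ∎

**Lemma A.4.** *Assume (C). Suppose that $f>0$ is attained in $[0,\bar s)$ and that $\Phi(\bar s)<f$. Then there are $y_n\in V\cap\mathbb S$ and $c_n\le c(\bar s)$ with $J_{c_n}(y_n)\ge f-o_p(1)$. If the maximizer of $\Phi$ is unique, they can be chosen so that $c_n\to c_*$ and $y_n^\top v/n\to_p\sqrt{m_*}$.*

*Proof.* For $P^\circ$ close to $P$, a maximizer $s$ of $\Phi^\circ$ on $[0,\bar s]$ is interior and bounded away from zero, and $\Phi^\circ(s)$ is close to $f$. In this proof $\xi\sim P^\circ$, $m:=m(s)$ and $\eta(Y_s):=\mathbb E(\xi\mid Y_s)$. By (A.3), the first and second order conditions at $s$ read
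$$
\mathbb E\operatorname{Var}(\xi\mid Y_s)=1-m,\qquad s\,\mathbb E\{\operatorname{Var}(\xi\mid Y_s)^2\}\le m(1-m).
$$
The function $\phi(z,x):=\eta(\sqrt s\,x+z)-mx$ is Lipschitz, and $\eta'(Y_s)=\sqrt s\operatorname{Var}(\xi\mid Y_s)$. Evaluated at $(Z,\xi)$, it therefore satisfies
$$
\mathbb E\phi=\mathbb E\xi\phi=0,\quad \mathbb E\phi^2=m(1-m),\quad \mathbb E\partial_z\phi=\sqrt s(1-m),\quad \mathbb E(\partial_z\phi)^2\le\mathbb E\phi^2. \tag{A.9}
$$

Let $\bar G=G/\sqrt N$ and $\omega=[\delta/\{m(1-m)\}]^{1/2}$. Let $q^0$ be the constant vector with entries $\sqrt{m(1-m)}$, let $z^0=\bar Gq^0$, and for $t\ge1$ set
$$
h^t=\omega(q^{t-1}-\bar G^\top z^{t-1}),\qquad q^t=\phi(h^t,v^\circ),\qquad z^t=\bar Gq^t+\ell_tz^{t-1},
$$
where $\ell_t=\omega N^{-1}\sum_i\partial_z\phi(h_i^t,v_i^\circ)$. This is recursion (3.3) of Bayati and Montanari (2011), with their $g_t$ equal to multiplication by $-\omega$.

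State evolution (their Theorem 2 and Lemma 1; see also Berthier, Montanari and Nguyen, 2020) gives the following. For pseudo-Lipschitz test functions of order two, the empirical law of $(v_i^\circ,h_i^1,\dots,h_i^t)$ converges to that of $(\xi,Z_1,\dots,Z_t)$. The $Z_j$ are centered, jointly normal and independent of $\xi$, with
$$
\mathbb EZ_{j+1}Z_{l+1}=\omega^2\lim\frac{z^{j\top}z^l}N=\lim\frac{q^{j\top}q^l}{nm(1-m)} .
$$
By (A.9), each $Z_j$ has variance one and $\ell_t\to1$. The correlations $r_t:=\mathbb EZ_tZ_{t+1}$ satisfy $r_1=0$ and $r_{t+1}=\Psi(r_t)$. Here $\Psi(r)$ is the correlation of $\phi(Z,\xi)$ and $\phi(\tilde Z,\xi)$ when the standard normal variables $Z$ and $\tilde Z$ have correlation $r$.

By Hermite expansion, $\Psi$ is a power series with nonnegative coefficients and $\Psi(1)=1$. By (A.9), $\Psi'(1)\le1$. Moreover, $\Psi$ is strictly convex, because $\eta$ is bounded and nonconstant and hence not affine. Thus $\Psi(r)>r$ on $[0,1)$, and $r_t\to1$. Since $\bar Gq^t=z^t-\ell_tz^{t-1}$,
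$$
\lim_{t\to\infty}\lim_{n\to\infty}\|Gq^t\|/n=0 .
$$

By (A.9), $q^t$ is asymptotically orthogonal to $v^\circ$ and to the constant vectors. Put $Y_i:=\sqrt s\,v_i^\circ+h_i^t$ and $x:=q^t+mv^\circ=(\eta(Y_i))_{i\le n}$. By (A.1), for large $t$,
$$
\operatorname{dist}(x,V)\le\{\varepsilon+o_p(1)\}\sqrt n,
$$
where $\varepsilon$ can be made arbitrarily small by taking $P^\circ$ close to $P$. Also $\|x\|^2/n\to m$ and $x^\top v^\circ/n\to m$. Project $x$ onto $V$ and rescale it to $y\in\mathbb S$. Then $\|c(s)y-\sqrt s\,x\|/\sqrt n$ and $|y^\top v/n-\sqrt m|$ are arbitrarily small in the same sense.

It remains to bound $Q(\sqrt s\,x)$. The function $\Lambda(z):=\log\mathbb E\exp(\sqrt s\,\xi z-s\xi^2/2)$ is convex, with $\Lambda'=\sqrt s\,\eta$ and $\mathbb Ee^{\Lambda(Z)}=1$. Convexity gives
$$
\Lambda'(Y_i)g_j\le\Lambda(g_j)+Y_i\Lambda'(Y_i)-\Lambda(Y_i)\qquad\text{for all }i,j .
$$
Sum this along the maximizing permutation in (A.4). Since $\sum_j\Lambda(g_j)$ does not depend on the permutation,
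$$
\frac1n\log\{n!\,Q(\sqrt s\,x)\}\le\frac1n\sum_i\Big\{Y_i\Lambda'(Y_i)-\Lambda(Y_i)-\frac{\Lambda'(Y_i)^2}2\Big\}.
$$
The right side converges to
$$
s-\Big\{\frac s2-I^\circ(s)\Big\}-\frac{sm}2=I^\circ(s)+\frac{\delta m}2 .
$$
Also $\lambda_n\{c(s)\}\to\frac{\delta m}2+\frac\delta2\log(1+s/\delta)$. By (A.5), $J_{c(s)}(y)$ is therefore at least $\Phi^\circ(s)$ minus an arbitrarily small error. A diagonal choice of $P^\circ\to P$ and $t\to\infty$ completes the proof, since $s\to s_*$ when the maximizer is unique. ∎

The vector just constructed uses the unknown $v$. The next lemma shows that every near-maximizer of the index is close to it.

**Lemma A.5.** *Assume (C), that $\Phi(s)\to-\infty$, and that $\Phi$ has a unique maximizer $s_*>0$. Suppose that random $y_n\in V\cap\mathbb S$ and $c_n\ge0$ satisfy*
$$
c_n\le c_*+o_p(1),\qquad J_{c_n}(y_n)\ge f-o_p(1).
$$
*Then $c_n\to_pc_*$ and $(y_n^\top v/n)^2\to_pm_*$.*

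*Proof.* Fix $t>0$ and $b=e^{-2t}$. We first show that
$$
\limsup W_2(\Gamma,\Gamma^b)/\sqrt n\le tc_*. \tag{A.10}
$$
For a random matrix $B$, let $B_t:=e^{-t}B+\sqrt{1-e^{-2t}}\,\tilde G$, with $\tilde G$ an independent standard normal matrix. This Ornstein–Uhlenbeck flow contracts $W_2$, and $\Gamma_t$ has the law of $\Gamma^b$. Along the flow, $D$ decreases at a rate equal to the relative Fisher information, and the speed in $W_2$ is at most the square root of that information (Otto and Villani, 2000). By the Cauchy–Schwarz inequality, whenever $D(B)<\infty$,
$$
W_2^2(B,B_t)\le t\{D(B)-D(B_t)\}.
$$

Apply this to the matrix $\Gamma^\circ$ that Lemma A.3 provides as an approximation of $\Gamma$, and let $d:=W_2(\Gamma^\circ,\Gamma_t^\circ)/\sqrt n$. Lemma A.4, with (A.5) and (A.6), gives $\mathbb EF_{c_*}(\Gamma)\ge f-o(1)$. By Lemma A.2 and the Lipschitz property,
$$
D(\Gamma_t^\circ)/n\ge\mathbb EF_{c_*}(\Gamma_t^\circ)-o(1)\ge f-c_*(d+\varepsilon)-o(1).
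$$
Hence $d^2\le t\{c_*d+(1+c_*)\varepsilon\}+o(1)$. Since $W_2(\Gamma,\Gamma^b)/\sqrt n\le d+2\varepsilon+o(1)$, letting $\varepsilon\to0$ proves (A.10).

Now let $\tilde\Gamma$ have the law of $\Gamma^b$ and be optimally coupled with $\Gamma$. Put
$$
\Delta:=\frac{\tilde\Gamma-\Gamma}{t\sqrt n},\qquad e:=\frac{y_n}{\sqrt n}.
$$
After setting $c_n=0$ on an event of vanishing probability, we may assume that $c_n\le c_*+o(1)$ surely and that $\mathbb EJ_{c_n}(y_n)\ge f-o(1)$. Since $\Gamma y_n=0$,
$$
F_{c_*+1}(\tilde\Gamma)\ge J_{c_n}(y_n)-tc_n\|\Delta e\|.
$$
The expectation of the left side is at most $f_b+o(1)$, by Lemma A.3. By (A.8) and the uniqueness of $s_*$, we have $f_b\le f-tc_*^2+o(t)$ as $t\to0$. Letting $t=t_n\to0$ sufficiently slowly, we obtain
$$
\mathbb E(c_n\|\Delta e\|)\ge c_*^2-o(1),\qquad \mathbb E\|\Delta\|_F^2\le c_*^2+o(1).
$$
Consequently,
$$
\mathbb E(c_n-\|\Delta e\|)^2+\mathbb E(\|\Delta\|_F^2-\|\Delta e\|^2)\le\mathbb Ec_n^2-c_*^2+o(1)\le o(1).
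$$
Both integrands on the left are nonnegative. It follows that $c_n$, $\|\Delta e\|$ and $\|\Delta\|_F$ all converge in probability to $c_*>0$.

The same argument, with the same $\Delta$, applies to the unit vector $\tilde e$ obtained from Lemma A.4. But
$$
\|\Delta e\|^2+\|\Delta\tilde e\|^2\le(1+|e^\top\tilde e|)\,\|\Delta\|_F^2 .
$$
Thus $|e^\top\tilde e|\to_p1$, and the claim follows from Lemma A.4. ∎

*Proof of Theorem 2.* We first construct $a_n^\circ$. For an integer $l\ge2$ and positive rationals $\bar s$ and $C$, consider the pairs $(P,\delta)$, with $P$ standardized, such that
$$
\mathbb E|\xi|^{2+1/l}\le l,\qquad \frac1l\le\delta\le1-\frac1l,\qquad c(\bar s)\le C,\qquad \sup_{s\ge\bar s}\Phi(s)\le\max_{s\le\bar s}\Phi(s)-\frac1l .
$$
Each such set is compact when laws are metrized by $W_2$. Enumerate the sets as $\mathcal K_1,\mathcal K_2,\dots$, with corresponding constants $C_1,C_2,\dots$.

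Suppose that the $n$th sample is drawn using $P_n\in\mathcal P$, and that $(P_n,\delta_n)\to(P,\delta)\in\mathcal K_i$ along a subsequence. Then (C) holds. For $C\ge C_i$, Lemma A.3 gives $\limsup\mathbb EM_n(C)\le f$. Lemma A.4 gives $M_n(C)\ge f-o_p(1)$, which is trivial if $f=0$. So $M_n(C)\to f$ in mean. By compactness, for all $i$ and $j$,
$$
d_n(i,j):=\sup\mathbb E\{M_n(4j^2)-M_n(C_i)\}_+\to0,
$$
where the supremum is over $P\in\mathcal P$ and $p$ with $(P,\delta_n)\in\mathcal K_i$. Choose integers $j_n\to\infty$ so slowly that, for large $n$, we have $j_n\le\log n$ and $\max_{i\le j_n}d_n(i,j_n)\le j_n^{-2}$. Set $a_n^\circ:=1/j_n$.

Now fix $P\in\mathcal P$ and a regular $\rho$, and write $\hat y:=y(\hat u_n)$. By (A.4) and (A.6), $J_c\le\lambda_n(c)\le2\sqrt c$. Hence the maximum in (4) is attained, and $\hat c_n\le4/a_n^2\le4j_n^2$.

For every rational $C>c_*$, there is an $i$ with $C_i=C$ and $(P,\delta_n)\in\mathcal K_i$ for all large $n$. Optimality gives
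$$
M_n(C)-a_nC\le T_n=J_{\hat c_n}(\hat y)-a_n\hat c_n\le M_n(4j_n^2)-a_n\hat c_n .
$$
Thus $\mathbb E(\hat c_n-C)_+\le j_n^{-2}/a_n\to0$, and therefore
$$
\hat c_n\le c_*+o_p(1),\qquad T_n\to_pf,\qquad J_{\hat c_n}(\hat y)\to_pf. \tag{A.11}
$$
If $s_*>0$, Lemmas A.5 and A.1 give both claims. If $s_*=0$, part 2) follows from (A.11). Part 1) then follows from Theorem 1, whose proof in that case does not use the present theorem. ∎

The remaining lower bounds use the total information in $V$.

**Lemma A.6.** *Under (1), with $P\in\mathcal P$ and any $\rho\in(0,1)$, $\ \limsup D(V)/n\le f$.*

*Proof.* Take $\Gamma^\circ$ from Lemma A.3 with $b=1$, and let $V^\circ:=H\cap\ker\Gamma^\circ$. This space has dimension $p$ almost surely, and $D(V^\circ)\le n(f+\varepsilon)+o(n)$.

Let $U:V\to V^\circ$ be an isometry matching principal vectors, chosen as a function of $(V,V^\circ)$. By (A.1) and Markov's inequality, with probability at least $1-\varepsilon-o(1)$,
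$$
\|Uz-z\|\le r\|z\|\quad\text{for all }z\in V,\qquad r:=L\sqrt\varepsilon .
$$
Keeping the laws of $(v,V)$ and $(V,V^\circ)$, make $v$ and $V^\circ$ conditionally independent given $V$. Put $\tilde v:=Uv$. Write $D(\cdot\mid\cdot)$ for the average conditional divergence from the uniform law on the sphere of the relevant subspace. The chain rule and convexity give
$$
D(v)-D(V)=D(v\mid V)=D(\tilde v\mid V,V^\circ)\ge D(\tilde v\mid V^\circ)\ge D(\tilde v)-D(V^\circ). \tag{A.12}
$$

A standardized normal sample is uniform on $\mathbb S$, so $D(v)\le nD(P)$. The empirical law of $\tilde v$ is within $2r$ of $P$ with probability at least $1-\varepsilon-o(1)$. Under the uniform law, this event has probability at most $e^{-nD_r+o(n)}$, where
$$
D_r:=\inf\{D(\tilde P):W_2(\tilde P,P)\le3r\}.
$$
This follows from Sanov's theorem, since $W_2$-balls are weakly closed and a standardized normal sample is independent of its sample mean and variance.

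By (A.2), $D(\tilde v)\ge n(1-\varepsilon)D_r-o(n)$. Lower semicontinuity gives $D_r\to D(P)$ as $r\to0$. Substitute in (A.12) and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.* For normal data we may take $V=H\cap\ker G$, so that $T_n\le F_{4j_n^2}(G)$. By Lemma A.2 and Markov's inequality,
$$
\mathbb P(T_n\ge t)\le e^{-n(t-\varepsilon_n-\sqrt{\varepsilon_n})}+\mathbb P\big(\|G\|>\sqrt{n/\varepsilon_n}\big).
$$
The last term is superexponentially small, which proves 1). Part 2) is contained in (A.11). An affine invariant test is a function of $V$, so 3) follows from (A.2) and Lemma A.6. ∎

*Proof of Theorem 1.* Write $f(\delta)$ to display the dependence on $\delta$. We have $D(V)\ge nf(\delta)-o(n)$. This is trivial if $s_*=0$, and otherwise follows from (A.2) and parts 1) and 2) of Theorem 3.

Fix $\varepsilon\in(0,\rho)$ and let $j=\lfloor\varepsilon n\rfloor$. Choose $V^-$ uniformly among the $(p-j)$-dimensional subspaces of $V$ containing $v$. It has the law of the data subspace with $p-j$ variables. Given $V^-$, the space $V$ is uniform among the $p$-dimensional subspaces of $H$ containing it. By the chain rule and Lemma A.6,
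$$
D(V^-\mid V)=D(V^-)-D(V)\le n\{f(\delta+\varepsilon)-f(\delta)\}+o(n), \tag{A.13}
$$
where the conditional reference law is uniform on the $(p-j)$-dimensional subspaces of $V$.

For $y\in V\cap\mathbb S$ determined by $V$ up to sign, define
$$
\hat m(y):=\Big\{1-\frac p{jn}\operatorname{dist}(y,V^-)^2\Big\}_+ .
$$
Under the conditional reference law, $\mathbb P_0\{\hat m(y)\ge x\}\le e^{-jK(x)}$ for $0<x<1$ (Dasgupta and Gupta, 2003, Lemma 2.2). Under the true law, $\operatorname{dist}(y,V^-)^2/n$ equals $1-(y^\top v/n)^2$ times a $\mathrm{Beta}\{j/2,(p-1-j)/2\}$ variable. Hence $\hat m(y)=(y^\top v/n)^2+o_p(1)$.

Put $\bar m:=(1+m_*)/2$ and
$$
X:=\min\big[\max\{\hat m(y(u_n)),\hat m(\hat y)\},\bar m\big],
$$
omitting $\hat y$ if $s_*=0$. The tail bound gives $\mathbb E_0e^{jK(X)}\le1+2jK(\bar m)$. By Lemma A.5 and (A.11), with $r_n:=y(u_n)^\top v/n$,
$$
X=X_n+o_p(1),\qquad X_n:=\min\{\max(r_n^2,m_*),\bar m\}.
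$$
Therefore (A.2) and (A.13) imply
$$
\limsup\mathbb EK(X_n)\le\{f(\delta+\varepsilon)-f(\delta)\}/\varepsilon .
$$

The function $\Phi$ is concave in $\delta$, with derivative $K\{m(s)\}$. The right side is thus at most $K\{m(s_\varepsilon)\}$, where $s_\varepsilon$ is a maximizer for $\delta+\varepsilon$. Regularity gives $s_\varepsilon\to s_*$ as $\varepsilon\to0$, so $\limsup\mathbb EK(X_n)\le K(m_*)$. Since $X_n\ge m_*$ and $K$ is strictly increasing, $r_n^2\le m_*+o_p(1)$. Lemma A.1 finishes the proof. ∎

*Proof of Theorem 4.* Put $d:=\beta\tau$. The within-group variance of $\xi$ is $1/(1+d)$. Conditioning first on the label gives
$$
\mathbb E\operatorname{Var}(\xi\mid Y_s)=\frac1{1+d+s}+\frac{d(1+d)}{(1+d+s)^2}\,\nu\Big(\frac{\tau s}{1+d+s}\Big).
$$
At $s=s_*$ this equals $\delta/(\delta+s_*)$, by (A.3) if $s_*>0$ and trivially if $s_*=0$. Rearranging proves 1).

At squared distance $t$, the mutual information between the label and the observation is at most $\beta t/2$. Pinsker's inequality then gives $1-\nu(t)\le t/4$. The factor multiplying $\nu$ in 1) is at least one, so $\rho s_*/(\delta\beta\tau)=\mathrm{Eff}\le\tau s_*/4$. This proves 2).

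For 3), note that $I(s)$ differs from $\frac12\log\{1+s/(1+d)\}$ by at most $\log2$. Uniformly in $x\ge0$ and $d\ge1$,
$$
\Phi(dx)=\frac\delta2\log d+\frac\delta2\log\Big(\frac1d+\frac x\delta\Big)-\frac12\log(1+x)+O(1).
$$
Hence $s_*/d$, and with it $\tau_*/\tau$, stays bounded away from zero as $\tau\to\infty$. The Bhattacharyya bound gives $\nu(t)\le e^{-t/8}/(2\sqrt\beta)$, so 3) follows from 1).

Finally, as $\rho\to0$, $\Phi(s)$ converges locally uniformly to $\frac12\log(1+s)-I(s)$. This function is strictly increasing, because $\mathbb E\operatorname{Var}(\xi\mid Y_s)<1/(1+s)$ for $s>0$ when $P$ is not normal. Thus $s_*\to\infty$, and 4) follows from 1). ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116, 5451–5460. arXiv:1708.03395.

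Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 764–785. arXiv:1001.3448.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9, 33–79.

Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. *Proc. Natl. Acad. Sci.* 115, 9151–9156.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 333–366.

Boursier, J. (2026). Large deviations for the maximum of the generalized TAP free energy. arXiv:2607.29330.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *Ann. Statist.* 34, 2825–2855.

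Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* 22, 60–65.

Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Grozavescu, R. D. and Girolami, M. (2026). Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction. arXiv:2609.37917.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2371–2385.

Huang, B., Sellke, M. and Sun, N. (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.* 13, 435–475.

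Jones, M. C. and Sibson, R. (1987). What is projection pursuit? *J. Roy. Statist. Soc. A* 150, 1–36.

Loperfido, N. (2013). Skewness and the linear discriminant function. *Statist. Probab. Lett.* 83, 93–99.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Mukherjee, S., Mukherjee, S. S. and Ghoshdastidar, D. (2023). Wasserstein projection pursuit of non-Gaussian signals. arXiv:2302.12693.

O'Neill, T. J. (1978). Normal discrimination with unclassified observations. *J. Amer. Statist. Assoc.* 73, 821–826.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 361–400.

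Peña, D. and Prieto, F. J. (2001). Cluster identification using projections. *J. Amer. Statist. Assoc.* 96, 1433–1445.

Radojičić, U., Nordhausen, K. and Virta, J. (2021). Large-sample properties of blind estimation of the linear discriminant using projection pursuit. arXiv:2103.04678.

Radojičić, U., Nordhausen, K. and Virta, J. (2025). Unsupervised linear discrimination using skewness. arXiv:2508.02412.

Raudys, Š. and Young, D. M. (2004). Results in statistical discriminant analysis: a review of the former Soviet Union literature. *J. Multivariate Anal.* 89, 1–35.

Reimann, P. and Van den Broeck, C. (1996). Learning by examples from a nonuniform distribution. *Phys. Rev. E* 53, 3989–3998.

Stojnic, M. (2013). Lifting/lowering Hopfield models ground state energies. arXiv:1306.3975.

Van den Broeck, C. and Reimann, P. (1996). Unsupervised learning by examples: on-line versus off-line. *Phys. Rev. Lett.* 76, 2188–2191.

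Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* 24, 2172–2178.
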